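# How many shocks can one volatility instrument identify? A sharp generic bound for structural VARMA models

Claude

*Autonomous unpublished manuscript*

**Abstract**

We show that one volatility-based instrument can identify the responses to many more shocks than there are observed series, without invertibility or an exclusion restriction. The shocks are conditionally uncorrelated martingale differences, and the instrument is predetermined. Consider an $n$-variable VARMA($p,q$) model with known orders, $q\ge1$, and an identified autoregressive part, in which the variances of $m$ shocks move with the instrument. If $m<n(n+1)/2+qn^2$, then for generic coefficients and volatility dynamics, finitely many third moments rule out fewer than $m$ such shocks and determine all $m$ responses up to order and scale. The bound is sharp. At or above it, identification generically fails when the shocks are conditionally Gaussian with exogenous variances bounded above and away from zero. For infinite moving averages with a strictly exogenous instrument and generic responses, we give a necessary and sufficient condition for identification from the third moments, valid for every $m$. For the VARMA model we also prove pointwise validity of a dependent wild bootstrap, under mixing and moment conditions, with stationary, I(1) or cointegrated data.

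**Keywords:** structural VARMA, identification through heteroscedasticity, external instruments, noninvertibility, excess shocks, dependent wild bootstrap.

## 1 Introduction

Changes in volatility have become a standard source of identification in structural vector autoregressions (Rigobon, 2003; Rigobon and Sack, 2004; Lewis, 2021). Gafarov, Karamysheva, Polbin and Skrobotov (2024), henceforth GKPS, turn this idea into a volatility-based instrumental variable (VIV) and use the monthly count of FOMC meetings to estimate impulse response functions (IRFs) to monetary policy. Their identification theorem needs two assumptions. Forecast errors must be combinations of current shocks only (invertibility), and the instrument must move the variance of a single shock (exclusion). The first fails with news shocks, and typically also when shocks outnumber the observed series. The second fails if extra meetings are called in turbulent times.

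We show that both assumptions can be dropped, and we determine how many shocks can then be identified. Although $n$ series cannot reveal $m>n$ shocks, they can reveal the $m$ variances. A moving average of order $q$ has

$$N=\frac{n(n+1)}2+qn^2 \tag{1}$$

distinct products of two series at lags $0,\dots,q$, and the expectation of each product is a distributed lag of the variances. When $m<N$, this system has more outputs than inputs. The linear relations among its outputs identify its coefficients. An instrument that moves many variances, each with its own timing, is what exposes these relations.

We do not require the shocks to be independent, and we specify neither their distribution nor a volatility model. The instrument may respond to past shocks in an arbitrary way, and it may be built from the data themselves. The cost is a stronger relevance condition: the responses of the variances to the instrument must not obey a short linear recursion. Theorem 1 proves global identification under this condition and explicit conditions on the IRFs. Three further results complete the analysis.

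*A sharp bound on the number of shocks.* For $q\ge1$ and an identified autoregressive part, the conditions of Theorem 1 hold generically whenever $m\le N-1$ (Theorem 2). Two series with one moving average lag therefore identify up to six shocks. Seven series with two such lags, the dimensions of the DSGE experiment in GKPS, identify up to 125. For $m\ge N$ and generic coefficients, all nearby coefficients are observationally equivalent if the shocks are conditionally Gaussian with exogenous variances bounded above and away from zero. In that class, neither more instruments nor the full likelihood can improve on the bound attained by one instrument.

*Responses of infinite order.* The bound disappears for generic infinite moving averages when the instrument is strictly exogenous (Theorem 3). The third moments then identify the IRF to a shock, up to scale and dating, if and only if its variance response is not a rescaled and shifted copy of another shock's. This holds for any finite number of shocks, even with one observed series.

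*Inference in levels.* Under mixing and moment conditions, a minimum distance estimator of the VARMA responses is asymptotically normal and a dependent wild bootstrap (DWB) is pointwise valid (Theorem 4). The data may be stationary, I(1) or cointegrated, and no pretest is needed.

The econometric literature on identification through heteroscedasticity studies a static map from shocks to forecast errors (Sentana and Fiorentini, 2001; Rigobon, 2003; Lewis, 2021). Rigobon's order condition allows additional common shocks within that static setting. Montiel Olea, Plagborg-Møller and Qian (2022) discuss the strength of the assumptions behind identification from higher moments. Invertibility can be avoided with a proxy for the level of a shock, given exclusion at all leads and lags (Stock and Watson, 2018), although variance decompositions are then only interval identified (Plagborg-Møller and Wolf, 2022). It can also be avoided in square models with independent non-Gaussian shocks (Gouriéroux, Monfort and Renne, 2020). Gouriéroux and Jasiak (2023) allow excess sources that are independent AR(1) processes.

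Our proofs borrow from signal processing. Time-varying covariances identify static mixtures with more sources than sensors (De Lathauwer and Castaing, 2008; Ma, Hsieh and Chi, 2010), and Nion et al. (2010) apply such methods to dynamic mixtures through a frequency-by-frequency approximation. A known periodic modulation of the variances identifies noninvertible filters (Serpedin and Giannakis, 1998; Bölcskei, Heath and Paulraj, 2002). Our Lemma A.1 adapts the subspace method of Moulines et al. (1995) and Abed-Meraim, Loubaton and Moulines (1997), which needs more outputs than inputs, by applying it to variances. To our knowledge, the threshold (1), its attainment with one predetermined instrument and unknown volatility dynamics, and Theorem 3 are new.

Section 2 introduces the model. Section 3 states the identification results, Section 4 treats inference, and Section 5 concludes. The Appendix contains the proofs.

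## 2 Structural VARMA model

### 2.1 Allowing for excess shocks and an endogenous instrument

We observe a scalar instrument $Z_t$ and an $n$-vector $y_t$ that satisfies

$$y_t=\mu_t+A_1y_{t-1}+\dots+A_py_{t-p}+x_t,\qquad x_t=\sum_{j=1}^M\theta_j(L)\varepsilon_{jt}. \tag{2}$$

Here $\mu_t$ is deterministic and $\theta_j(z)=\sum_{i=0}^q\theta_{j,i}z^i$ with $\theta_{j,i}\in\mathbb R^n$. The orders $p\ge0$ and $q\ge1$ are known, while the number of shocks $M$ is finite and unknown. The IRF to shock $j$ is $A(L)^{-1}\theta_j(L)$, where $A(L)=I-\sum_iA_iL^i$. Write $Y_t=(y_t',\dots,y_{t-p+1}')'$.

**Assumption 1.** There is a filtration $\mathcal F_t$, to which $y_t$ and $\varepsilon_t$ are adapted, such that:

1. $(\varepsilon_t,Z_t)$ is strictly stationary, $\mathbb E\|\varepsilon_t\|^4+\mathbb EZ_t^2<\infty$, and $\mathbb E\|y_t\|^2<\infty$.
2. $\mathbb E(\varepsilon_t\mid\mathcal F_{t-1})=0$, and $\mathbb E(\varepsilon_t\varepsilon_t'\mid\mathcal F_{t-1})$ is diagonal.
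3. $Z_t$ is $\mathcal F_{t-1}$-measurable.
4. If $p\ge1$, then $\operatorname{Cov}(Y_{t-1},Y_{t-q-1})$ is nonsingular at some date $t$.

Part 2 permits common volatility factors and leverage effects. Part 3 says that $Z_t$ is set before the date-$t$ shocks are drawn. Since $\mathcal F_{t-1}$ can contain the date-$t$ volatilities, $Z_t$ may respond to all of them and to all past shocks. Part 4 is the usual rank condition for the extended Yule–Walker equations

$$\operatorname{Cov}(y_t,Y_{t-q-1})=(A_1,\dots,A_p)\operatorname{Cov}(Y_{t-1},Y_{t-q-1}). \tag{3}$$

It identifies $A(L)$, and hence $x_t=A(L)y_t-\mathbb EA(L)y_t$, with no stability requirement.

Define the *variance response* of shock $j$ by

$$\gamma_j(l)=\operatorname{Cov}(\varepsilon_{j,t+l}^2,Z_t).$$

A shock is *exposed* if $\gamma_j(l)\neq0$ for some $l\ge0$. We number the exposed shocks $1,\dots,m$. An exclusion restriction would impose $m=1$. Unexposed shocks may be present in any number.

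### 2.2 Local projections of products

Our moments are, up to the factor $\operatorname{Var}Z_t$, the slopes in local projections of products of $x_t$ on the instrument:

$$G_k(l)=\operatorname{Cov}(x_{t+l+k}x_{t+l}',\,Z_t),\qquad 0\le k\le q,\quad l\ge q-k .$$

Every shock entering $x_{t+l+k}$ is dated $t$ or later. By Assumptions 1.2 and 1.3, its product with a different shock, or with itself at another date, has mean zero given $\mathcal F_{t-1}$. Only squares remain, so

$$G_k(l)=\sum_{j=1}^m\sum_{i=0}^{q-k}\gamma_j(l-i)\,\theta_{j,i+k}\theta_{j,i}'. \tag{4}$$

Because $G_0(l)$ is symmetric, (4) contains $N$ distinct sequences.

Let $D=n(q+1)$. Stack the coefficients of $\theta_j(z)$ in $\theta_j\in\mathbb R^D$, and put $\Theta=(\theta_1,\dots,\theta_m)$. For a symmetric $D\times D$ matrix $S$ with $n\times n$ blocks $S_{a,b}$, $0\le a,b\le q$, and a scalar sequence $g=(g(0),\dots,g(w))$, define

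$$\mathcal T_w[S]g=\Big(\sum_{i=0}^{q-k}g(l-i)S_{i+k,i}\ :\ 0\le k\le q,\ q-k\le l\le w\Big).$$

For an $\mathbb R^m$-valued sequence $g$, set $\mathcal T_w(\Theta)g=\sum_j\mathcal T_w[\theta_j\theta_j']g_j$. This linear map sends the variances in a window of $w+1$ dates to the products that depend only on that window.

Write $\gamma^{[s]}=(\gamma(s),\dots,\gamma(s+w))\in\mathbb R^{m(w+1)}$ and $G^{[s]}=(G_k(l+s):0\le k\le q,\ q-k\le l\le w)$. Then (4) becomes

$$G^{[s]}=\mathcal T_w(\Theta)\gamma^{[s]},\qquad s\ge0. \tag{5}$$

## 3 Identification using one VIV

### 3.1 Rank conditions

A small example shows how variances can be recovered when shocks cannot.

**Example 1.** Let $x_t=(1+L+L^2)\varepsilon_{1t}+(1+L^2)\varepsilon_{2t}$ be a scalar. Then

$$G_2=\gamma_1+\gamma_2,\qquad G_1=(1+L)\gamma_1,\qquad G_0=(1+L^2)(\gamma_1+\gamma_2)+L\gamma_1 .$$

Hence $L\gamma_1=G_0-(1+L^2)G_2$, and both variance responses are finite filters of observed moments. Eliminating them gives

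$$LG_1=(1+L)\{G_0-(1+L^2)G_2\}.$$

The coefficients of this relation depend only on the IRFs. Identification runs the calculation backwards: find the relations obeyed by $G$, and solve them for the IRFs. ∎

Fix integers $H\ge w\ge q$, and let $\mathcal S=\operatorname{span}\{\theta_j\theta_j':j\le m\}$.

**Assumption 2.**

1. $\mathcal T_{w-1}(\Theta)$ is injective.
2. Every rank-one matrix in $\mathcal S$ is a multiple of some $\theta_j\theta_j'$.
3. If $\theta_ja'+a\theta_j'\in\mathcal S$, then $a$ is a multiple of $\theta_j$.

**Assumption 3.** The vectors $\gamma^{[0]},\dots,\gamma^{[H-w]}$ span $\mathbb R^{m(w+1)}$.

Assumption 2.1 is an invertibility condition for variances. Assumption 2.2 is a familiar uniqueness condition for static mixtures (Jiang and Sidiropoulos, 2004). Assumption 2.3 is its local counterpart and is used only for inference. Example 1 satisfies all three with $w=3$. Assumption 3 is the relevance condition.

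**Theorem 1.** *Suppose Assumptions 1–3 hold. Consider any other model (2) with the same orders that satisfies Assumption 1, generates the same law of $(y_t,Z_t)$, and has $\tilde m$ exposed shocks.*

1. *The two models have the same $A(L)$, and*
$$\tilde m\ \ge\ m=\frac{\dim\operatorname{span}\{G^{[0]},\dots,G^{[H-w]}\}}{w+1}.$$
2. *If $\tilde m=m$, then after reordering there are constants $c_j\ne0$ such that $\tilde\theta_j=c_j\theta_j$ and $\tilde\gamma_j(l)=\gamma_j(l)/c_j^2$ for $j\le m$ and $0\le l\le H$.*
3. *If, in addition, neither model has unexposed shocks, then $c_j^2\operatorname{Var}\tilde\varepsilon_{jt}=\operatorname{Var}\varepsilon_{jt}$. The variance decompositions therefore coincide.*

*Proof.* See Appendix A.1.

The competing model need not satisfy Assumptions 2 and 3. If it does, symmetry gives $\tilde m=m$.

**Remark 1.** The shape of each $\gamma_j$ is identified and can be used for labeling. For instance, one may call "monetary policy" the shock whose variance response is most concentrated in meeting months.

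**Remark 2.** Assumption 3 excludes a purely geometric response, and some restriction of this kind is necessary. If $x_t=\varepsilon_t+\theta\varepsilon_{t-1}$ and $\gamma(l)=\rho^l$ with $\theta\rho\neq0$, the moments (4) cannot distinguish $\theta$ from $\rho/\theta$.

Standard stochastic volatility does satisfy Assumption 3, even without an external instrument.

**Example 2.** Let $\varepsilon_{jt}=\sigma_{jt}\zeta_{jt}$ and $\theta_j\neq0$, where $\zeta_t$ is i.i.d. $N(0,I)$ and independent of the volatilities. Let the $\log\sigma_{jt}^2$ be independent stationary Gaussian AR(1) processes with variances $b_j>0$ and roots $\rho_j\in(0,1)$. Suppose that $\log\rho_i/\log\rho_j$ is irrational for $i\ne j$. With $Z_t=\|x_{t-1}\|^2$,

$$\gamma_j(l)=(\mathbb E\sigma_{jt}^2)^2\sum_{i=0}^q\|\theta_{j,i}\|^2\{\exp(b_j\rho_j^{\,l+1+i})-1\}=\sum_{r\ge1}c_{jr}\rho_j^{\,rl},$$

where the $c_{jr}$ are positive and summable.

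A vector orthogonal to all $\gamma^{[s]}$ defines polynomials $f_j$ with $\sum_{j,r}c_{jr}f_j(\rho_j^r)\rho_j^{rs}=0$ for all $s\ge0$. The numbers $\rho_j^r$ are distinct, so the largest one with a nonzero coefficient would dominate as $s\to\infty$. Thus each $f_j$ has infinitely many roots and is zero. Assumption 3 therefore holds for every $w$ once $H$ is large. ∎

### 3.2 The number of identifiable shocks

We call a property *generic* if it holds outside the zero set of a nonzero polynomial. Put $w_0=nq(nq+1)/2$. The next theorem is our main result.

**Theorem 2.** *Let $n\ge1$ and $q\ge1$.*

1. *Suppose $m\le N-1$, $w\ge w_0$ and $H\ge(m+1)(w+1)-2$. Then Assumption 2 holds for generic $\Theta$, and Assumption 3 holds for generic $(\gamma(0),\dots,\gamma(H))$. Under Assumption 1, the conclusions of Theorem 1 therefore hold generically.*
2. *Suppose $m=M\ge N$. For generic $\Theta$ the following is true. Let $\varepsilon_{jt}=\sigma_{jt}\zeta_{jt}$, where $\zeta_t$ is i.i.d. $N(0,I_m)$ and independent of the stationary process $(\sigma_t,Z_t)$, and all $\sigma_{jt}^2$ lie in a compact subset of $(0,\infty)$. Then every $\tilde\Theta$ in a neighborhood of $\Theta$, combined with suitable shocks of the same kind, generates the same law of the process $(x_t,Z_t)$. Here $Z_t$ may have any dimension.*

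*Proof.* See Appendix A.2.

The failure in part 2 is not caused by a poor instrument. Take $Z_t$ i.i.d. uniform on $\{-1,1\}$ and $\sigma_{jt}^2=1+\eta\sum_{l=0}^Hg_j(l)Z_{t-l}$ with $\eta$ small. This process belongs to the class in part 2 and has $\gamma_j=\eta g_j$ for arbitrary $g_j$. Both sides of the threshold thus occur within one class of models.

The values of $w$ and $H$ in part 1 cover the extreme case $m=N-1$. Theorem 1 applies to any shorter window that satisfies the rank conditions.

### 3.3 Responses of infinite order

Now let $p=0$ and $q=\infty$, with absolutely summable $\theta_{j,i}$, and keep Assumption 1. Suppose that the instrument is *strictly exogenous*, meaning that every $\mathcal F_t$ contains its whole path. Suppose also that each $\gamma_j$ is absolutely summable over $l\in\mathbb Z$, and let $m$ count the shocks with $\gamma_j\not\equiv0$.

Write $\gamma_j(u)=\sum_l\gamma_j(l)u^l$, $\Gamma(u)=\operatorname{diag}(\gamma_j(u))$ and $\Theta(z)=(\theta_1(z),\dots,\theta_m(z))$. The argument for (4) now applies at all dates and gives

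$$K(z,v):=\sum_{h,k\in\mathbb Z}\operatorname{Cov}(x_{t+h}x_{t+k}',Z_t)z^hv^k=\Theta(z)\Gamma(zv)\Theta(v)',\qquad |z|=|v|=1. \tag{6}$$

A *representation* of $K$ is any pair $(\tilde\Theta,\tilde\Gamma)$ with real, absolutely summable coefficients that satisfies (6), where $\tilde\Theta$ is one-sided and $\tilde\Gamma$ is diagonal with nonzero diagonal entries. Let $\mathcal A$ be the ring of absolutely summable real series $a(z)=\sum_{l\in\mathbb Z}a_lz^l$ such that $a_l=0$ for all large $l$.

**Assumption 4.** If $a\in\mathcal A^m$ and $\Theta(z)a(z)=0$ on the unit circle, then $a=0$.

In words, no nonzero summable history of shocks that stops at some date leaves the entire path of $x_t$ unchanged. The assumption holds whenever $\Theta(z)$ has rank $m$ at some point of the unit disc, which covers square noninvertible models. For every $n$ and $m$, it is also generic in the topological sense: it holds on a countable intersection of open dense sets of summable coefficient sequences. Appendix A.3 verifies both claims. It fails in VARMA models with $m>n$, which Theorems 1 and 2 cover.

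**Theorem 3.** *In the setting of this subsection, suppose Assumption 4 holds. Every representation of $K$ has at least $m$ columns. Moreover, the following are equivalent:*

1. *Every representation with $m$ columns has a column $cz^s\theta_1(z)$, for some $c\ne0$ and $s\in\mathbb Z$.*
2. *There are no $j\ne1$, $c\in\mathbb R$ and $s\in\mathbb Z$ such that $\gamma_1(u)=cu^s\gamma_j(u)$.*

*Proof.* See Appendix A.3.

Condition 2 is a dynamic version of the requirement that variances not move proportionally. It concerns shock 1 only. The variances of all other shocks may follow one common factor.

## 4 Minimum distance estimation and dependent wild bootstrap

We return to finite $q$.

**Assumption 5.** The series $y_t$ is the sum of a polynomial trend of degree at most $\kappa$ and a process $y_t^\circ$ with $A(L)y_t^\circ=x_t$. For some invertible matrix $J$, we have $JY_t^\circ=(y_t^{s\prime},y_t^{u\prime})'$, where either block may be empty, and:

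1. $(x_t,y_t^s,\Delta y_t^u,Z_t)$ is strictly stationary and $\alpha$-mixing. For some $\nu>1$, it has $12\nu$ finite moments and $\sum_jj^2\alpha(j)^{1-1/\nu}<\infty$.
2. $y_t^s$ and $\Delta y_t^u$ have mean zero. The long-run variance of $\Delta y_t^u$ and the matrix $Q_s=\mathbb Ey_t^sy_{t-q}^{s\prime}$ are nonsingular.

Neither $J$ nor the number of stochastic trends has to be known. All sums below run over $t=1,\dots,T$, and we take the required leads and lags as observed.

Put $X_t=(Y_{t-1}',1,t,\dots,t^\kappa)'$ and $W_t=(Y_{t-q-1}',1,t,\dots,t^\kappa)'$, so that $y_t=\Pi X_t+x_t$. Estimate $\Pi$ by

$$\hat\Pi=T^{-1}\sum_ty_tW_t'\hat Q^{-1},\qquad \hat Q=T^{-1}\sum_tX_tW_t' .$$

The first $np$ columns of $\hat\Pi$ form $\hat A$. Let $P_t(\Pi)$ collect the products in $G_k(l)$, for $0\le k\le q$ and $q-k\le l\le H$, computed from the residuals $y_t-\Pi X_t$. Define

$$\hat G(\Pi)=T^{-1}\sum_tP_t(\Pi)(Z_t-\bar Z).$$

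Then $\hat G=\hat G(\hat\Pi)$ estimates $G=\mathcal T_H(\Theta)\gamma$. The feasible scores of $\hat\Pi$ and $\hat G$ are

$$\hat\pi_t=(y_t-\hat\Pi X_t)W_t'\hat Q^{-1},\qquad 
\hat\xi_t=\big(P_t(\hat\Pi)-\bar P\big)(Z_t-\bar Z)-\hat G+\nabla\hat G(\hat\Pi)[\hat\pi_t],$$

where $\bar P$ is the sample mean of $P_t(\hat\Pi)$ and the last term is a directional derivative. We resample them with the multipliers of Shao (2010), as GKPS do.

**Algorithm 1.** Estimation and DWB

- Step 1. Count the singular values of the matrix with columns $\hat G^{[0]},\dots,\hat G^{[H-w]}$ that exceed $T^{-1/4}$. Divide by $w+1$ and round to obtain $\hat m$.
- Step 2. Minimize $\|\hat G-\mathcal T_H(\Theta)\gamma\|^2$ over $\Theta$ with $\hat m$ columns of unit length and over $\|\gamma\|\le\bar\gamma$. Call the solution $(\hat\Theta,\hat\gamma)$.
- Step 3. Draw i.i.d. standard normal $\zeta_t^*$ and set $\omega_t=B_T^{-1/2}\sum_{i=0}^{B_T-1}\zeta_{t-i}^*$.
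- Step 4. Set $\hat\Pi^*=\hat\Pi+T^{-1}\sum_t\omega_t\hat\pi_t$ and $\hat G^*=\hat G+T^{-1}\sum_t\omega_t\hat\xi_t$.
- Step 5. Repeat Step 2 with $\hat G^*$, choosing the order and signs of the columns that are closest to $\hat\Theta$.

**Theorem 4.** *Suppose Assumptions 1–3 and 5 hold for a fixed data generating process, normalized so that $\|\theta_j\|=1$, and that $\|\gamma\|<\bar\gamma$. Let $B_T\to\infty$ and $B_T^2/T\to0$. Then $P(\hat m=m)\to1$. With a suitable order and signs of the columns of $\hat\Theta$, for every $f$ that is continuously differentiable near $(A,\Theta)$,*

$$\sqrt T\{f(\hat A,\hat\Theta)-f(A,\Theta)\}\rightsquigarrow N(0,\Sigma_f)$$

*for some possibly singular $\Sigma_f$. The conditional law of $\sqrt T\{f(\hat A^*,\hat\Theta^*)-f(\hat A,\hat\Theta)\}$ converges weakly, in probability, to the same limit.*

*Proof.* See Appendix A.4.

Taking $f$ to be the IRFs at finitely many horizons gives simultaneous confidence bands for all exposed shocks, provided that the diagonal of $\Sigma_f$ is positive.

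## 5 Conclusion

A volatility instrument does not need an invertible model or an exclusion restriction if the variance responses are rich enough. In a VARMA model with $q\ge1$ and an identified autoregressive part, one predetermined instrument generically identifies the responses to as many as $n(n+1)/2+qn^2-1$ shocks. No method can guarantee more without further restrictions on the shocks or the coefficients. Our inference result is pointwise and assumes strong identification. We have not studied weak instruments or finite-sample accuracy, and both are likely to matter when $m$ is close to the bound.

# Appendix

## A Proofs of the main results

### A.1 Proof of Theorem 1, global identification

**Lemma A.1.** *Let $w\ge q$ and let $\mathcal T_{w-1}(\Theta)$ be injective. Then $\mathcal T_{w'}(\Theta)$ is injective for every $w'\ge w-1$. Moreover, if $S$ is symmetric and $\operatorname{Im}\mathcal T_w[S]\subseteq\operatorname{Im}\mathcal T_w(\Theta)$, then $S\in\mathcal S$.*

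*Proof.* If $\mathcal T_{w'}(\Theta)g=0$, then $\mathcal T_{w-1}(\Theta)$ annihilates every block of $w$ consecutive values of $g$. Hence $g=0$.

For a sequence on $\{0,\dots,w\}$, write $g^-=(g(0),\dots,g(w-1))$ and $g^+=(g(1),\dots,g(w))$. The arrays $\mathcal T_{w-1}g^\pm$ are subarrays of $\mathcal T_wg$, in positions that do not depend on $S$ or $\Theta$.

Let $\delta_s$ be the unit sequence at $s$, and choose $g_s$ with $\mathcal T_w[S]\delta_s=\mathcal T_w(\Theta)g_s$. Passing to subarrays gives

$$\mathcal T_{w-1}[S]\delta_s^\pm=\mathcal T_{w-1}(\Theta)g_s^\pm .$$

We have $\delta_0^+=0$, $\delta_w^-=0$, and $\delta_s^-=\delta_{s+1}^+$ for $s<w$. By injectivity, the $g_s$ satisfy the same three relations.

The third relation says that $g_s(r)$ depends only on $r-s$. The first makes it zero for $r>s$, and the second makes it zero for $r<s$. Thus $g_s=\lambda\delta_s$ for one $\lambda\in\mathbb R^m$. For $s=w-i$, the entry $(k,l=w)$ now reads

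$$S_{i+k,i}=\sum_j\lambda_j\theta_{j,i+k}\theta_{j,i}',\qquad 0\le i\le q-k.$$

By symmetry, $S=\sum_j\lambda_j\theta_j\theta_j'$. ∎

**Step 1.** By (3), the two models share $A(L)$, and so they share $G$. Let $\mathcal G$ be the span of $G^{[0]},\dots,G^{[H-w]}$. By (5) and Assumption 3, $\mathcal G=\operatorname{Im}\mathcal T_w(\Theta)$. This space has dimension $m(w+1)$ by Lemma A.1. Equation (5) for the other model gives $\mathcal G\subseteq\operatorname{Im}\mathcal T_w(\tilde\Theta)$, a space of dimension at most $\tilde m(w+1)$. Part 1 follows.

**Step 2.** If $\tilde m=m$, the two images coincide and $\mathcal T_w(\tilde\Theta)$ is injective. In particular, the $\tilde\theta_k$ are nonzero and pairwise nonproportional. Lemma A.1 gives $\tilde\theta_k\tilde\theta_k'\in\mathcal S$. By Assumption 2.2, $\tilde\theta_j=c_j\theta_j$ after reordering. Injectivity of $\mathcal T_H(\Theta)$ then gives $c_j^2\tilde\gamma_j(l)=\gamma_j(l)$ for $l\le H$.

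Apart from the identification of $A(L)$, these two steps use only the equality $\mathcal T_H(\Theta)\gamma=\mathcal T_H(\tilde\Theta)\tilde\gamma$.

**Step 3.** Without unexposed shocks, the array of autocovariances $\mathbb Ex_{t+l+k}x_{t+l}'$ equals $\mathcal T_w(\Theta)g$ for the constant sequences $g_j\equiv\operatorname{Var}\varepsilon_{jt}$. Injectivity gives part 3. ∎

### A.2 Proof of Theorem 2, the sharp bound

For $\theta\in\mathbb C^D$ with blocks $\theta_{(0)},\dots,\theta_{(q)}$, let $Q_u(\theta)\in\mathbb C^N$ list the distinct entries of

$$\sum_{i=0}^{q-k}u^i\,\theta_{(i+k)}\theta_{(i)}',\qquad k=0,\dots,q .$$

Transposes involve no conjugation. An entry $c$ belonging to lag $k$ has degree at most $d_c=q-k$ in $u$. Define $Q_\infty$ by taking the coefficient of $u^{d_c}$ in each entry. Let $V_\Theta(u)$ be the matrix with columns $Q_u(\theta_j)$.

Each quadratic monomial in $\theta$ occurs in exactly one entry. Hence, for every $u\in\mathbb C\cup\{\infty\}$, the entries of $Q_u$ are linearly independent quadratic forms. Counting degrees and monomials gives

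$$\sum_cd_c=w_0,\qquad N+w_0=D(D+1)/2. \tag{7}$$

**Step 1.** Let $\mathcal B_r(u)\subset(\mathbb C^D)^r$ be the set on which $Q_u(\theta_1),\dots,Q_u(\theta_r)$ are linearly dependent. The image of $Q_u$ spans $\mathbb C^N$, so $\mathcal B_r(u)$ is a proper algebraic subset for every $u$ and $r\le N$. We claim that

$$\operatorname{codim}\mathcal B_r(u)\ge2\qquad\text{if } u\notin\{0,\infty\}\text{ and } r\le N-1. \tag{8}$$

If $D=2$, then $N=2$ and $Q_u(\theta)=(\theta_{(0)}^2+u\theta_{(1)}^2,\ \theta_{(1)}\theta_{(0)})$. This vanishes only at the origin, which proves (8).

For $D\ge3$ we use induction on $r$, starting from $\mathcal B_0=\emptyset$. Given $(\theta_1,\dots,\theta_{r-1})\notin\mathcal B_{r-1}(u)$, let $\mathcal L$ be the space of forms $\ell'Q_u$ that vanish at these points. Its dimension is $N-r+1\ge2$. The enlarged tuple lies in $\mathcal B_r(u)$ exactly when $\theta_r$ is a common zero of $\mathcal L$. This zero set always has codimension at least one. It has codimension at least two if $\mathcal L$ contains a form of rank at least three, because such a form is irreducible.

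The form $F(\theta)=\sum_iu^i\theta_{(i)}'\theta_{(i)}$ is of the type $\ell'Q_u$ and has rank $D\ge3$. The only quadratic forms vanishing on $\{F=0\}$ are multiples of $F$, so $Q_u(\{F=0\})$ spans a hyperplane. We can therefore choose $r-1$ points on $\{F=0\}$ with independent images. For this tuple, $F\in\mathcal L$. Cramer's rule extends $F$ to an element of $\mathcal L$ that depends rationally on the tuple. Its rank stays at least three on a nonempty Zariski-open set $U$, which we take disjoint from $\mathcal B_{r-1}(u)$.

Now split $\mathcal B_r(u)$ according to its first $r-1$ coordinates:

- Over $U$, the fibers have codimension at least two.
- Over $\mathcal B_{r-1}(u)$, the base has codimension at least two by induction.
- Over the remaining tuples, the base and the fibers each have codimension at least one.

This proves (8).

**Step 2.** Take $m=N-1$. By (8), the set of pairs $(u,\Theta)$ with $u\in\mathbb C\setminus\{0\}$ and $\Theta\in\mathcal B_m(u)$ has dimension at most $Dm-1$. Its projection, together with $\mathcal B_m(0)$ and $\mathcal B_m(\infty)$, lies in a proper algebraic subset of $\mathbb C^{Dm}$. Thus, for generic $\Theta$,

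$$\operatorname{rank}V_\Theta(u)=N-1\qquad\text{for all }u\in\mathbb C\cup\{\infty\}. \tag{9}$$

**Step 3.** We show that (9) makes $\mathcal T_{w_0-1}(\Theta)$ invertible. This matrix has $(N-1)w_0$ columns. Counting only distinct entries of the symmetric block, it has $\sum_c(w_0-d_c)=(N-1)w_0$ rows by (7). It is therefore enough to show that its rows are independent.

Given row weights $\ell_{c,l}$, for $d_c\le l\le w_0-1$, form the polynomials $\ell_c(u)=\sum_l\ell_{c,l}u^{w_0-1-l}$. They satisfy $\deg\ell_c<w_0-d_c$. In the weighted sum of the rows, the coefficient of $g(s)$ equals the coefficient of $u^{w_0-1-s}$ in $\ell(u)'V_\Theta(u)$. A relation among the rows thus means that $\ell'V_\Theta\equiv0$.

Let $\ell^*(u)$ be the vector of signed maximal minors of $V_\Theta(u)$. Then $\ell=f\ell^*$ for a rational function $f$. By (9) at finite $u$, the entries of $\ell^*$ have no common root, so $f$ is a polynomial. By (9) at infinity, some $\ell_c^*$ has degree exactly $w_0-d_c$. The bound on $\deg\ell_c$ forces $f=0$.

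The determinant of $\mathcal T_{w_0-1}(\Theta)$ is therefore a nonzero polynomial in $\Theta$. For $m<N-1$, fix additional columns at values for which it remains a nonzero polynomial in the first $m$. With Lemma A.1, this proves Assumption 2.1 generically for all $w\ge w_0$.

**Step 4.** By (7),

$$\frac{D(D-1)}2-(N-1)=\frac{nq(nq-1)}2-(n-1)\ge\frac{(n-1)(n-2)}2\ge0 .$$

Hence $m\le D(D-1)/2$. We use the trisecant lemma (Chiantini and Ciliberto, 2002, Proposition 2.6). It states that if an irreducible complex projective variety of dimension $d$ spans $\mathbb P^r$, and $m\le r-d$, then the span of $m$ general points of the variety meets it only in those points. Rank-one symmetric matrices form such a variety, with $d=D-1$ and $r-d=D(D-1)/2$. Assumption 2.2 follows for generic complex $\Theta$, and hence for generic real $\Theta$.

For Assumption 2.3, let $R$ be the orthogonal projection onto $\theta_j^\perp$. Symmetric matrices on this subspace form a space of dimension $D(D-1)/2$ that is spanned by outer products. The $m-1$ matrices $R\theta_i\theta_i'R$, $i\neq j$, are therefore generically independent. Suppose that $\theta_ja'+a\theta_j'=\sum_i\lambda_i\theta_i\theta_i'$. Multiplying by $R$ on both sides gives $\lambda_i=0$ for $i\ne j$. Multiplying by $R$ on the left then gives $Ra=0$.

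**Step 5.** Assumption 3 is a rank condition, so one example shows that it is generic. Let $\gamma_j(l)=1$ if $l=j(w+1)-1$, and zero otherwise. The windows $\gamma^{[s]}$, $0\le s\le m(w+1)-1$, run through all unit vectors of $\mathbb R^{m(w+1)}$. They involve only horizons up to $(m+1)(w+1)-2$. This completes part 1.

**Step 6.** Let $m\ge N$, and let $V_\Theta^1$ consist of the first $N$ columns of $V_\Theta$. We show that $f(u)=\det V_\Theta^1(u)$ generically has no root on the unit circle.

The polynomial $f$ is real and has degree at most $w_0$. A root on the circle would also be a root of $u^{w_0}f(1/u)$. The resultant of these two polynomials, with formal degrees $w_0$, is a polynomial in $\Theta$. It is nonzero when $f$ is a nonzero constant, so one such example suffices.

Let $e_a$ be the unit vectors of $\mathbb R^n$. Take the constant responses $e_a$ and $e_a+e_b$ for $a<b$, together with the responses $e_b+e_az^k$ for all $a,b$ and $1\le k\le q$. For these $N$ responses, $V_\Theta^1(u)$ is block triangular with constant invertible diagonal blocks.

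**Step 7.** Conditionally on the paths of $\sigma_t$ and $Z_t$, the process $x_t$ is centered Gaussian. Its covariances $\mathbb E(x_{t+k}x_t'\mid\sigma,Z)$ vanish for $k>q$. For $0\le k\le q$ they are the entries of $V_\Theta(L)\sigma_t^2$.

By Step 6, $V_{\tilde\Theta}^1(L)$ has a two-sided inverse for $\tilde\Theta$ near $\Theta$, and the sum of the norms of its coefficients is locally bounded. Define

$$\tilde\sigma_t^2=\sigma_t^2+\begin{pmatrix}V_{\tilde\Theta}^1(L)^{-1}\{V_\Theta(L)-V_{\tilde\Theta}(L)\}\sigma_t^2\\ 0_{m-N}\end{pmatrix}.$$

The correction tends to zero uniformly as $\tilde\Theta\to\Theta$. For nearby $\tilde\Theta$, the process $\tilde\sigma_t^2$ is thus bounded, bounded away from zero, and jointly stationary with $Z_t$. It satisfies $V_{\tilde\Theta}(L)\tilde\sigma_t^2=V_\Theta(L)\sigma_t^2$.

The model with responses $\tilde\Theta$ and shocks $\tilde\sigma_{jt}\zeta_{jt}$ therefore has the same conditional law of $x_t$, and so the same law of $(x_t,Z_t)$. Its shocks satisfy Assumptions 1.2 and 1.3 for the filtration generated by the whole path of $(\sigma,Z)$ and by $\zeta_s$, $s\le t$. ∎

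### A.3 Proof of Theorem 3, responses of infinite order

The ring $\mathcal A$ has no zero divisors, because leading coefficients multiply. Ranks below are taken over its field of fractions. Elements of $\mathcal A$ are analytic on $|z|>1$ and continuous up to the circle. By the reflection principle, a nonzero element cannot vanish on an arc of the circle. The same is true of summable one-sided series.

Let $(\tilde\Theta,\tilde\Gamma)$ be a representation with $\tilde m$ columns. Choose a basis $\{g_b\}$ of the span of all $\gamma_j$ and $\tilde\gamma_k$ over the real rational functions. After dividing the basis by a common denominator, we can write

$$\Gamma=\sum_bg_bR_b,\qquad\tilde\Gamma=\sum_bg_b\tilde R_b,$$

where $R_b$ and $\tilde R_b$ are diagonal polynomial matrices.

**Step 1.** We first prove a separation property. Consider a finite identity on $|z|=|v|=1$,

$$\sum_ia_i(z)\,c_i(zv)\,f_i(v)=0,$$

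where $a_i\in\mathcal A$, each $f_i$ is one-sided and summable, and $c_i=\sum_bg_br_{ib}$ with polynomials $r_{ib}$. We claim that, for each $b$, the identity also holds with $r_{ib}$ in place of $c_i$.

Put $z=u/v$. The coefficient of $v^k$ in $a_i(u/v)f_i(v)$ is $\pi_{ik}(u)=\sum_{l\ge-k}a_{i,l}f_{i,k+l}u^l$, which is a finite sum. Thus $\sum_bg_b\sum_ir_{ib}\pi_{ik}=0$ is a relation among the $g_b$ with rational coefficients. It follows that $\sum_ir_{ib}\pi_{ik}=0$ for all $b$ and $k$, which is the claim.

**Step 2.** Let $P_k(z)$ be the coefficient of $v^k$ in $\Gamma(zv)\Theta(v)'$. Since $\Theta$ is one-sided, $P_k$ contains no power of $z$ above $k$, so its entries lie in $\mathcal A$. Define $\tilde P_k$ likewise. Equation (6) says that $\Theta P_k=\tilde\Theta\tilde P_k$ for all $k$.

The columns of all the $P_k$ together have rank $m$. To see this, suppose that $a\in\mathcal A^m$ and $a'P_k=0$ for all $k$. Then $a(z)'\Gamma(zv)\Theta(v)'=0$, and Step 1 gives $a(z)'R_b(zv)\Theta(v)'=0$. The coefficient of each power of $z$ in $a(z)'R_b(zv)$ is a polynomial in $v$, so it vanishes by Assumption 4. For each $j$, some diagonal entry $R_{b,j}$ is nonzero. Hence $a=0$.

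**Step 3.** Select $m$ of these columns that form a nonsingular matrix $P$, and let $\tilde P$ consist of the corresponding columns of the $\tilde P_k$. Then $\Theta P=\tilde\Theta\tilde P$. If $\tilde Pa=0$ with $a\in\mathcal A^m$, Assumption 4 gives $Pa=0$, and so $a=0$. Therefore $\tilde m\ge m$.

Now suppose that $\tilde m=m$. Put $d=\det\tilde P\ne0$ and $C=P\operatorname{adj}\tilde P$, so that $d\tilde\Theta=\Theta C$. Then $\Theta(dP_k-C\tilde P_k)=0$ for all $k$. Assumption 4 yields

$$d(z)\Gamma(zv)\Theta(v)'=C(z)\tilde\Gamma(zv)\tilde\Theta(v)'.$$

Apply Step 1 and multiply by $d(v)$ to obtain

$$\{d(z)d(v)R_b(zv)-C(z)\tilde R_b(zv)C(v)'\}\,\Theta(v)'=0 .$$

The coefficient of each power of $z$ inside the braces has entries in $\mathcal A$ as a series in $v$. By Assumption 4, the expression in braces vanishes. Its series also converges for $|z|,|v|>1$. On that region, the meromorphic matrices $B=C/d$ and $U=(B')^{-1}$ therefore satisfy

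$$R_{b,j}(zv)\,U_{jk}(v)=B_{jk}(z)\,\tilde R_{b,k}(zv)\qquad\text{for all }b,j,k. \tag{10}$$

**Step 4.** Suppose that $B_{jk}\ne0$, and choose $b$ with $\tilde R_{b,k}\ne0$. By (10), $U_{jk}\neq0$, and the nonzero rational function $f=R_{b,j}/\tilde R_{b,k}$ satisfies $f(zv)=B_{jk}(z)/U_{jk}(v)$. Logarithmic differentiation in $z$ shows that $u\,\frac{d}{du}\log f(u)$, evaluated at $u=zv$, does not depend on $v$. It is therefore constant, and $f(u)=cu^s$. Consequently, $B_{jk}$ is a multiple of $z^s$. Using (10) for all $b$, we also get $\gamma_j=cu^s\tilde\gamma_k$.

Assume condition 2. Since $B$ is nonsingular, $B_{1k}\ne0$ for some $k$. If $B_{jk}\neq0$ for some $j\ne1$, both $\gamma_1$ and $\gamma_j$ would be shifted multiples of $\tilde\gamma_k$, which condition 2 excludes. Thus column $k$ of $d\tilde\Theta=\Theta C$ reads $d\,(\tilde\theta_k-c_1z^s\theta_1)=0$ for some $c_1\neq0$. Since $d$ vanishes on no arc, condition 1 follows.

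**Step 5.** Conversely, suppose that $\gamma_1=cu^s\gamma_2$. Put $\phi_1=z^{\max(s,0)}\theta_1$, $\phi_2=z^{\max(-s,0)}\theta_2$ and $g=u^{\min(s,0)}\gamma_2$. The contribution of the first two shocks to $K$ is

$$g(zv)\{c\,\phi_1(z)\phi_1(v)'+\phi_2(z)\phi_2(v)'\}.$$

For small $\eta\ne0$, the responses $\phi_1+\eta\phi_2$ and $\phi_2-c\eta\phi_1$, with variance responses $cg/(1+c\eta^2)$ and $g/(1+c\eta^2)$, make the same contribution. By Assumption 4, no column of the resulting representation is a shifted multiple of $\theta_1$. ∎

**Verification of Assumption 4.** If $\Theta(z)$ has rank $m$ somewhere in the disc, one of its maximal minors is nonzero on a dense subset of the circle. Then $\Theta a=0$ implies $a=0$.

For genericity, we use the idea of cyclic vectors for the backward shift (Douglas, Shapiro and Shields, 1970). Let $\phi\in\ell^1(\mathbb N;\mathbb R^m)$ be the coefficient sequence of the first row of $\Theta$. Suppose that $\Theta a=0$, and shift $a$ so that $a_l=0$ for $l>0$. Then $\sum_{s\ge0}\phi_{h+s}'a_{-s}=0$ for all $h\ge0$, so $a$ annihilates every left shift of $\phi$.

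Fix a coordinate vector $e$ and an integer $r\ge1$. The set of $\phi$ for which a multiple of some left shift lies at distance less than $1/r$ from $e$ is open. It is also dense: truncate $\phi$ and append a small multiple of $e$. On the intersection of these countably many sets, $a$ annihilates every $e$, and so $a=0$.

### A.4 Proof of Theorem 4, dependent wild bootstrap

We use three standard facts about a centered stationary sequence with $4\nu$ moments and the mixing rate in Assumption 5. Its covariances and fourth cumulants are absolutely summable (Andrews, 1991, Lemma 1). Its Bartlett long-run variance estimator is consistent under our bandwidth conditions (Andrews, 1991, Theorem 1). It satisfies the functional central limit theorem (Herrndorf, 1984). These facts apply to centered products of up to three coordinates of $(x_t,y_t^s,\Delta y_t^u,Z_t)$ at fixed leads and lags.

**Step 1.** The statistics $\hat G$ and $\hat\xi_t$ are invariant to nonsingular transformations of $X_t$ and of $W_t$. We may therefore take

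$$X_t=(y_{t-1}^{s\prime},X_t^{u\prime})',\qquad X_t^u=\big(T^{-1/2}y_{t-1}^{u\prime},1,t/T,\dots,(t/T)^\kappa\big)',$$

and define $W_t$ and $W_t^u$ in the same way with $t-q-1$ in place of $t-1$.

By the functional central limit theorem, $\max_t(\|X_t^u\|+\|W_t^u\|)=O_p(1)$. Also, $\hat Q_u=T^{-1}\sum_tX_t^uW_t^{u\prime}$ converges in law to the Gram matrix of a nondegenerate Brownian motion and the polynomial trends. This limit is almost surely nonsingular.

For any centered product $a_t$ as above and any fixed $h$, summability of covariances and fourth cumulants gives

$$\mathbb E\Big\|\sum_t\sum_{1\le r\le t+h}\Delta y_r^u\,a_t\Big\|^2=O(T^2).$$

It follows that

$$T^{-1}\sum_tX_{t+h}^ua_t=O_p(T^{-1/2}),\qquad T^{-1}\sum_tW_{t+h}^ua_t=O_p(T^{-1/2}). \tag{11}$$

Since $\mathbb Ex_ty_{t-q-1}^{s\prime}=0$, we obtain

$$\hat Q^{-1}=\operatorname{diag}(Q_s^{-1},\hat Q_u^{-1})+O_p(T^{-1/2}),\qquad T^{-1}\sum_tx_tW_t'=O_p(T^{-1/2}). \tag{12}$$

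In particular, $\hat\Pi-\Pi=O_p(T^{-1/2})$ in these coordinates.

**Step 2.** The function $\hat G(\cdot)$ is quadratic around $\Pi$, with $O_p(1)$ coefficients. Writing $P_t=P_t(\Pi)$, we have

$$\hat G-G=\frac1T\sum_t\Big\{(P_t-\mathbb EP_t)(Z_t-\mathbb EZ_t)-G+\nabla\hat G(\Pi)[x_tW_t'\hat Q^{-1}]\Big\}+O_p(T^{-1}).$$

Each entry of the derivative term is a sum of two terms of the form

$$-x_{it}W_t'\hat Q^{-1}\hat b,\qquad \hat b=T^{-1}\sum_rX_{r+h}\,x_{j,r+l}(Z_r-\bar Z).$$

Write $x_{j,r+l}(Z_r-\mathbb EZ_r)=c+a_r$ with $a_r$ centered, and put $\beta=\mathbb Ey_{r+h-1}^sa_r$. By (11),

$$\hat b=c\bar X+(\beta',0)'+O_p(T^{-1/2}).$$

Because $W_t$ contains a constant, $\bar X$ is a column of $\hat Q$ and $W_t'\hat Q^{-1}\bar X=1$. With (12), this gives

$$x_{it}W_t'\hat Q^{-1}\hat b=x_{it}\big(c+y_{t-q-1}^{s\prime}Q_s^{-1}\beta\big)+x_{it}W_t'\varrho_T,$$

where $\varrho_T=O_p(T^{-1/2})$ does not depend on $t$. The first term is stationary and centered. The second has sample mean $O_p(T^{-1})$ and sum of squares $O_p(1)$.

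The score of $\hat A$ has the same structure. Let $J_s$ be the rows of $J$ that define $y_t^s$. In the original coordinates, the first $np$ columns of $x_tW_t'\hat Q^{-1}$ equal $x_ty_{t-q-1}^{s\prime}Q_s^{-1}J_s$ plus a remainder of the type just described. The reason is that the coefficients on the stochastic trends are multiplied by $T^{-1/2}$.

We have thus found a centered stationary sequence $\psi_t$, a linear combination of centered products, such that

$$\sqrt T(\hat A-A,\ \hat G-G)=T^{-1/2}\sum_t\psi_t+o_p(1)\rightsquigarrow N(0,\Omega).$$

**Step 3.** Let $\hat\psi_t$ consist of the first $np$ columns of $\hat\pi_t$ and of $\hat\xi_t$. It differs from $\psi_t$ through the remainders in Step 2, the use of $\hat\Pi$ for $\Pi$, and the use of sample means. Each difference is a factor of order $O_p(T^{-1/2})$, common to all $t$, times a product of at most three coordinates of $(1,x,X,W,Z)$. Therefore $\sum_t\|\hat\psi_t-\psi_t\|^2=O_p(1)$.

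The covariance matrix of the multipliers has entries $(1-|t-r|/B_T)_+$ and operator norm at most $B_T$. Hence the conditional variance of $T^{-1/2}\sum_t\omega_t(\hat\psi_t-\psi_t)$ is $O_p(B_T/T)$. The sum $T^{-1/2}\sum_t\omega_t\psi_t$ is conditionally Gaussian, and its variance is the Bartlett estimator of $\Omega$. The DWB is therefore consistent for $(\hat A,\hat G)$.

**Step 4.** The singular values in Step 1 of Algorithm 1 are estimated with error $O_p(T^{-1/2})$. Theorem 1 then gives $P(\hat m=m)\to1$. By Appendix A.1, the equation $\mathcal T_H(\tilde\Theta)\tilde\gamma=G$ has a unique solution in the compact parameter set, up to order and signs.

The derivative of $(\Theta,\gamma)\mapsto\mathcal T_H(\Theta)\gamma$ is injective at this solution. To see this, let $(\dot\Theta,\dot\gamma)$ be in its kernel, with $\theta_j'\dot\theta_j=0$. Put $\dot S_j=\theta_j\dot\theta_j'+\dot\theta_j\theta_j'$. On every window,

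$$\sum_j\mathcal T_w[\dot S_j]\gamma_j^{[s]}=-\mathcal T_w(\Theta)\dot\gamma^{[s]} .$$

By Assumption 3, $\operatorname{Im}\mathcal T_w[\dot S_j]\subseteq\operatorname{Im}\mathcal T_w(\Theta)$ for each $j$. Lemma A.1 gives $\dot S_j\in\mathcal S$, and Assumption 2.3 gives $\dot\theta_j=0$. Injectivity of $\mathcal T_H(\Theta)$ then gives $\dot\gamma=0$.

The Hessian of the population objective is thus positive definite at the solution. By compactness and the implicit function theorem, the suitably labeled minimizer is a continuously differentiable function of $\hat G$ near $G$. The delta method, applied to Steps 2 and 3, completes the proof. ∎
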